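\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
{\LARGE \textbf{A symmetry argument for biasedness and unbiasedness of the two-sample Kolmogorov--Smirnov test}}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} \textit{Bubeliny proved that, for unequal sample sizes, the two-sample Kolmogorov--Smirnov test is unbiased at its second smallest level exactly when the sizes differ by two. We give a short proof by convexity and exchangeability. It needs no densities of order statistics and no extremal distribution. The test rejects when the smaller sample lies in one of two equally long blocks of ranks, and it is unbiased exactly when these blocks are the two halves of the pooled sample. The same proof covers the other exact levels studied by Bubeliny, and his most biased distributions follow in a few more lines.}

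\section{Introduction}

A biased test rejects some false hypothesis less often than a true one. The two-sample Kolmogorov--Smirnov test can have this defect, and whether it does depends on the sample sizes in a curious way. At the smallest level the test is unbiased only for equal sizes. At the next level, unequal sizes give an unbiased test if they differ by two, and not otherwise.

The number two was found by solving a minimization problem, but it has a direct explanation. Convexity reduces the question to what happens when a single observation is moved. For sizes differing by two, the test only asks whether the smaller sample lies on one side of the pooled median. Wherever one of its observations is put, the others have the same chance of joining it, and so the test is unbiased. For other sizes this chance varies, and the test is biased. The next section turns this into a proof.

\section{Biasedness and unbiasedness at the smallest levels}

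All distribution functions of observations in this note are continuous. Let $x_1,\dots,x_n$ and $y_1,\dots,y_m$ be independent samples from $F$ and $G$, with empirical distribution functions $\hat F_n$ and $\hat G_m$, and put $N=n+m$. The Kolmogorov--Smirnov test rejects $H\colon F=G$ when
\[
D_{n,m}=\sup_t|\hat F_n(t)-\hat G_m(t)|
\]
reaches a given threshold. Its \emph{level} $\alpha$ is the exact probability of rejection under $H$. It is \emph{unbiased at level $\alpha$} if it rejects with probability at least $\alpha$ for all $F$ and $G$, and \emph{biased} otherwise.

\citet{GK} showed that for $n=m$ there is a level at which the test is unbiased. \citet{B} studied $n\ne m$, where the two smallest levels are
\[
\alpha_1=2\Big/\binom Nm,\qquad \alpha_2=(\min(n,m)+1)\,\alpha_1 .
\]
(For $\alpha_2$ one needs $\max(n,m)\ge3$, since otherwise the formula gives $4/3$.) His Theorem~2.2 shows bias at level $\alpha_1$ against an explicit alternative. His Theorem~2.4 says that the test is unbiased at level $\alpha_2$ if and only if $|n-m|=2$. His proof, the only earlier one we know, writes the power as an integral, solves for the distribution that minimizes the integrand, and compares it with $F$. This is done anew for each level, and at level $\alpha_2$ separately for $n>m$ and $n<m$.

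We treat these cases together. Fix an integer $k\geq0$ with
\begin{equation}\label{k}
km<n\quad\text{and}\quad 2k<n,
\end{equation}
and reject $H$ when $D_{n,m}\ge 1-k/n$. The levels $\alpha_1$ and $\alpha_2$ correspond to $k=0$ and $k=1$.

Write $a=x_{(k+1)}$ and $b=x_{(n-k)}$, so that $a\le b$. At points where $0<\hat G_m<1$ we have $|\hat F_n-\hat G_m|\le 1-1/m<1-k/n$. Hence the threshold is reached exactly where $\hat G_m=1$ and $\hat F_n\le k/n$, or where $\hat G_m=0$ and $\hat F_n\ge1-k/n$. Apart from ties, which have probability zero, the test therefore rejects if and only if all $y_j$ are below $a$ or all $y_j$ are above $b$. These events are disjoint, so for fixed $F$ the power is
\begin{equation}\label{power}
\beta(G)=E\big[G(a)^m+(1-G(b))^m\big].
\end{equation}
In terms of ranks in the pooled sample, the two events say that all ranks of the $y_j$ lie in $L$, or that all lie in $U$, where
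\[
L=\{\text{the lowest $m+k$ ranks}\},\qquad U=\{\text{the highest $m+k$ ranks}\}.
\]

The following lemma is the usual first-order condition for the minimum of a convex function.

\begin{lemma}\label{one}
Let $h_K(t)$ be the probability of rejection when $y_1$ is fixed at $t$ and $y_2,\dots,y_m$ are drawn from $K$. If $h_K$ is constant, then $K$ minimizes $\beta$. If $h_K$ is not $K$-almost surely constant, then $K$ does not minimize $\beta$.
\end{lemma}

\begin{proof}
Conditioning on the first sample gives
\begin{equation}\label{h}
h_K(t)=E\big[\mathbf 1\{t<a\}\,K(a)^{m-1}+\mathbf 1\{t>b\}\,(1-K(b))^{m-1}\big].
\end{equation}
For any $G$, by \eqref{power}, $p(\varepsilon)=\beta\big((1-\varepsilon)K+\varepsilon G\big)$ is a convex polynomial on $[0,1]$, and comparison with \eqref{h} shows that
\[
p'(0)=m\Big(\int h_K\,dG-\int h_K\,dK\Big).
\]
If $h_K$ is constant, then $p'(0)=0$, and so $\beta(G)=p(1)\ge p(0)=\beta(K)$. If $h_K$ is not almost surely constant, let $G$ be $K$ conditioned on the set where $h_K$ is below its mean. Then $p'(0)<0$, and so $p(\varepsilon)<\beta(K)$ for small $\varepsilon>0$.
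\end{proof}

\begin{theorem}\label{main}
Assume \eqref{k}. The test that rejects for $D_{n,m}\ge1-k/n$ has level $\alpha=2\binom{m+k}{m}\big/\binom Nm$, and it is unbiased at this level if and only if $n=m+2k$. In particular:
\begin{enumerate}
\item the test is unbiased at level $\alpha_1$ if and only if $n=m$;
\item for $n\ne m$ and $\max(n,m)\ge3$, it is unbiased at level $\alpha_2$ if and only if $|n-m|=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under $H$ all $\binom Nm$ sets of ranks of the second sample are equally likely, which gives $\beta(F)=\alpha$.

Fix $y_1=t$, draw the other $N-1$ observations from $F$, and let $r$ be the rank of $y_1$. These $N-1$ observations are exchangeable, so given $r$ the ranks of $y_2,\dots,y_m$ form a uniformly random $(m-1)$-subset of the remaining ranks. If a block $L$ or $U$ contains $r$, they all fall into it with probability $c=\binom{m+k-1}{m-1}\big/\binom{N-1}{m-1}$. Thus
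\[
h_F(t)=c\,\big(P(r\in L)+P(r\in U)\big).
\]

If $n=m+2k$, then $N=2(m+k)$, so $L$ and $U$ partition the ranks. Hence $h_F\equiv c$, and the test is unbiased by Lemma~\ref{one}.

If $n\ne m+2k$, then the mean of $h_F$ under $F$ is $\alpha=2c(m+k)/N\ne c$. But $h_F(t)\to c$ as $F(t)\to0$, because $P(r=1)=(1-F(t))^{N-1}\to1$ and $1\in L\setminus U$. So $h_F$ is not $F$-almost surely constant, and Lemma~\ref{one} gives, for every $F$, some $G$ with $\beta(G)<\alpha$.

Statement 1 is the case $k=0$. Statement 2 is the case $k=1$, after naming the samples so that $n>m$.
\end{proof}

\begin{remark}
For $k=2$ and $n>2m\geq 4$, the condition $n=m+4$ leaves $(n,m)=(6,2)$ and $(7,3)$, with levels $3/7$ and $1/6$. These are the unbiased cases that \citet{B} found at the third smallest level.
\end{remark}

The general ideas behind this proof are not new. The description of the critical region by $a$ and $b$ is in \citet{B} for $k=0,1$. A nonzero derivative of the power at the hypothesis is a standard way to detect bias; see \citet[Section~1.2]{JK}. Fixing one observation and averaging over the rest is the projection of \citet{H}. The simplification comes from evaluating this projection by exchangeability of ranks, and from noticing that for $n=m+2k$ the test is the most extreme two-sided median test \citep{M}.

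Theorem~\ref{main} did not require us to know which alternative has the lowest power. For completeness we also derive Bubeliny's answer to that question from Lemma~\ref{one}. Only here are densities used, and the identity between them is his stationarity equation.

\begin{theorem}\label{worst}
Assume \eqref{k} and $m\ge2$, and put $\gamma=(n-2k-1)/(m-1)$. Let $K$ be a continuous distribution function such that
\begin{equation}\label{K}
K=\frac{F^\gamma}{F^\gamma+(1-F)^\gamma}\qquad\text{wherever } 0<F<1 .
\end{equation}
Then $K$ minimizes $\beta$. If $n\ne m+2k$, then $\beta(K)<\alpha$, that is, the test is biased against $K$.
\end{theorem}

\begin{proof}
With $C=n\binom{n-1}{k}$, the densities of $a$ and $b$ with respect to $F$ are $f_a=CF^k(1-F)^{n-k-1}$ and $f_b=CF^{n-k-1}(1-F)^k$. By \eqref{K}, $f_aK^{m-1}$ and $f_b(1-K)^{m-1}$ are $F$-almost surely the same function $w$. So \eqref{h} becomes
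\[
h_K(t)=\int_t^\infty w\,dF+\int_{-\infty}^t w\,dF,
\]
which is constant, and $K$ minimizes $\beta$ by Lemma~\ref{one}. If $n\ne m+2k$, the proof of Theorem~\ref{main} shows that the minimum is below $\alpha$.
\end{proof}

\begin{remark}
For $k=0$, condition \eqref{k} holds for all $n$ and $m$, and taking $F$ uniform gives Theorem~2.2 of \citet{B}. For $k=1,2$ we get his most biased distributions at the next two levels when the first sample is the larger one. Since $w$ is a fixed function of $F$, the minimum $\int w\,dF$ is the same for every $F$, so $(F,K)$ minimizes the power over all pairs of distributions. For $\gamma>0$, exchanging the samples replaces $\gamma$ by $1/\gamma$ in \eqref{K}, which gives his formulas for a larger second sample.
\end{remark}

\section{Conclusion}

At the levels considered here, the Kolmogorov--Smirnov test is unbiased exactly when the two rejecting blocks of ranks neither overlap nor leave a gap. This one criterion accounts for the equal sizes of Gordon and Klebanov and for the differences two and four found by Bubeliny. The argument relies on condition \eqref{k}. At larger levels the critical region contains further arrangements, formula \eqref{power} need not hold, and we make no claim about them.

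\end{document}
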